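# On Component-Wise String Averaging with Reshuffled Strings: Worst-Case Growth for Subgradient and Orthogonal Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Component-wise string averaging with fixed strings solves consistent common fixed point problems for sparse directed operators. We ask whether the operators may instead be dealt uniformly at random into $t$ strings at every iteration. No choice of strings can increase the error by more than a factor $\sqrt t$ per iteration. For all large $t$ we construct a consistent sparse convex feasibility problem, in high dimension, on which unrelaxed subgradient projections along reshuffled strings of equal length diverge almost surely, with growth factor at least $\sqrt t/4000$. For unrelaxed orthogonal projections along such strings the growth factor is always below 9. Yet even linear systems can diverge whenever there is more than one string and some string has more than one element. In contrast, independent identically distributed strings that give every operator a positive probability yield almost sure convergence.

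## 1 Introduction

Let $T_1,\dots,T_m$ be directed operators on $R^n$, and consider the problem of finding a point in

$$\Omega:=\bigcap_{i=1}^m \operatorname{Fix}T_i\neq\emptyset. \tag{1}$$

The method of Censor and Segal [6] applies the operators successively along each of $t$ strings. It then averages each component of the end-points over only those strings that are able to change it. Their convergence theory treats orthogonal and subgradient projections alike, and it keeps the strings fixed.

Ordinary string averaging allows the strings to change between iterations. We determine how much of this freedom survives component-wise averaging. Our main case is *reshuffling*, in which a fresh uniformly random permutation of the operators is cut into $t$ strings at each iteration. Every operator is then used once per iteration, and every outcome of the draw would give a convergent method if it were kept fixed.

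We measure divergence by the *growth factor* $\limsup_k\|x^k-w\|^{1/k}$, where $w\in\Omega$. Suppose that the steps are unrelaxed, that $t$ is large, and that the strings partition the operators into parts of equal size. We obtain the following bounds on the worst-case growth factor over all problems of all sizes. The second row holds almost surely.

| Strings | Orthogonal projections | Subgradient projections |
|---|---|---|
| changed arbitrarily | between $\sqrt t/3$ and $\sqrt t$ | between $\sqrt t/3$ and $\sqrt t$ |
| reshuffled | above $1$ and below $9$ | between $\sqrt t/4000$ and $\sqrt t$ |

The second row is our main result (Theorems 10, 15 and 18). With subgradient projections, uniformly random strings are as harmful as adversarial ones, up to a constant factor. With orthogonal projections, randomness removes the dependence on $t$ but does not restore convergence. The subgradient example has dimension superpolynomial in $t$, and we have not optimized the constants.

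We also locate the boundary of convergence. For any prescribed string lengths and any fixed relaxation parameter in $(0,2)$, reshuffling converges on all problems if and only if $t=1$ or $t=m$ (Theorem 18). Independent identically distributed strings, on the other hand, give almost sure convergence provided that every operator has a positive probability of being used (Theorem 7).

Section 2 fixes the setting. Section 3 contains the algorithm and the upper bounds, and Section 4 contains the lower bounds for reshuffling.

### 1.1 Earlier work

String averaging was introduced by Censor, Elfving and Herman [3]. Its component-wise form is the CARP method of Gordon and Gordon [13], which [6] extends to directed operators. Censor and Zaslavski [7] proved convergence for changing strings with scalar weights. The recent account [5] presents both lines of work, with fixed blocks for CARP and scalar weights for the dynamic schemes. Component-dependent weights also appear in the DROP method [4]. Cegielski and Censor [2] allow general fixed weights of this kind for the narrower class of operators that are directed in each component separately.

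Changing the strings changes the norm in which the iteration is Fejér monotone. The variable metric theory of Combettes and Vũ [9] requires the increases of the metric to be summable, which fails here. Défossez and Bach [10] observed that component-wise averaging of independent stochastic gradients acts, in expectation, as a fixed diagonal scaling. Theorem 7 combines their observation with the usual stochastic Fejér argument [8].

De Sa [11] showed that reshuffling can be slower than independent sampling. Here the difference is between divergence and convergence. We know of no earlier upper or lower bounds specific to reshuffled component-wise string averaging.

## 2 Directed operators and their voids

**Definition 1** *An operator $T:R^n\to R^n$ is* **directed** *if $\langle T(x)-x,T(x)-w\rangle\le0$ for all $x\in R^n$ and $w\in\operatorname{Fix}T$. The operator $T-I$ is* **closed at** $0$ *if $x^k\to\bar x$ and $T(x^k)-x^k\to0$ imply $T(\bar x)=\bar x$.*

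We assume throughout that (1) holds and that every $T_i$ has both properties. We use two standard classes of examples; see [1] and [6, Section 2].

The first consists of the *firmly nonexpansive* operators, which include the orthogonal projections onto closed convex sets. For these, $I+\lambda(T-I)$ is nonexpansive when $0\le\lambda\le2$.

The second consists of the *subgradient projectors*. Let $f$ be convex with $\{f\le0\}\ne\emptyset$, and select $q(x)\in\partial f(x)$. The projector fixes $x$ if $f(x)\le 0$, and otherwise sends it to $x-f(x)q(x)/\|q(x)\|^2$. An orthogonal projection is the subgradient projector of a distance function.

**Definition 2** [6] *An index $j$ is a* **void** *of $T$ if $(T(x))_j=x_j$ for all $x$.*

Let $J_j$ be the set of those $i$ for which $j$ is not a void of $T_i$. We assume that every $J_j$ is nonempty. A *string* is a finite sequence $\sigma=(i_1,\dots,i_L)$ of operator indices. It *touches* $j$ if it contains an element of $J_j$.

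Fix $\lambda\in(0,2)$ and put

$$R_i:=I+\lambda(T_i-I),\qquad M_\sigma:=R_{i_L}\cdots R_{i_1},\qquad \nu:=(2-\lambda)/\lambda .$$

Let $\Delta_\sigma(x)$ be the sum of the squared lengths of the $L$ steps leading from $x$ to $M_\sigma(x)$. Expanding the square at each step and using Definition 1 gives

$$\|M_\sigma(x)-w\|^2\le\|x-w\|^2-\nu\Delta_\sigma(x),\qquad w\in\Omega. \tag{2}$$

## 3 Component-wise averaging with changing strings

### 3.1 The algorithmic scheme

**Algorithm 3**

**Initialization:** *Choose $x^0\in R^n$.*

**Iterative step:** *Given $x=x^k$, choose strings $S_1,\dots,S_t$.*

*(i) Compute the end-points $\bar x^p=M_{S_p}(x)$, $1\le p\le t$.*

*(ii) Let $s_j$ be the number of these strings that touch $j$, or $1$ if none does. Define $x^{k+1}=x^+$ by*

$$x_j^+=x_j+\frac1{s_j}\sum_{p=1}^t(\bar x^p_j-x_j),\qquad 1\le j\le n. \tag{3}$$

A string that does not touch $j$ contributes zero to (3). With fixed strings this is therefore [6, Algorithm 14], with one pass along each string and a constant relaxation parameter.

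**Definition 4** *In both of the following rules, the draws of different iterations are independent.*

*(i) The strings are* **independent** *if $S_1,\dots,S_t$ are drawn independently from one fixed, finitely supported distribution, and every index occurs in some string of positive probability.*

*(ii) The strings are* **reshuffled** *if they are obtained by cutting a uniformly random permutation of $1,\dots,m$ into $t$ consecutive pieces of prescribed positive lengths.*

For $w\in\Omega$, convexity of the square gives

$$(x_j^+-w_j)^2-(x_j-w_j)^2\le\frac1{s_j}\sum_{p=1}^t\left[(\bar x^p_j-w_j)^2-(x_j-w_j)^2\right]. \tag{4}$$

**Proposition 5** *For any strings and any $w\in\Omega$, we have $\|x^+-w\|\le\sqrt t\,\|x-w\|$.*

**Proof.** Multiply (4) by $s_j$, sum over $j$ and apply (2). This gives $\sum_js_j(x_j^+-w_j)^2\le\sum_js_j(x_j-w_j)^2$, and $1\le s_j\le t$. ■

If the strings may be chosen adversarially, the order $\sqrt t$ is already attained by linear equations.

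**Example 6** Let $\lambda=1$ and $t\ge2$. In the variables $u_1,\dots,u_t,v_1,\dots,v_t$, consider the orthogonal projections onto the $2t^2$ hyperplanes

$$H_{pq}:\ v_q=\sqrt t\,u_p,\qquad H'_{pq}:\ u_p=\sqrt t\,v_q .$$

They all have nonnegative matrices. In even iterations let the $q$-th string be $(H'_{1q},\dots,H'_{tq},H_{1q},\dots,H_{tq})$. It is the only string touching $v_q$.

Suppose that $x\ge0$ and that all $u_p\ge\rho$, and put $\theta=t/(t+1)$. After the first half of the string, all $u_p\ge\theta\rho$. The projection onto $H_{pq}$ replaces $v_q$ by $\theta v_q+(1-\theta)\sqrt t\,u_p$. Hence

$$v_q^+\ge\theta(1-\theta^t)\sqrt t\,\rho\ge\sqrt t\,\rho/3\qquad\text{for all }q.$$

In odd iterations exchange the roles of $u$ and $v$. From a positive starting point, the growth factor is at least $\sqrt t/3$.

### 3.2 Convergence for independent strings

**Theorem 7** *Let the strings be independent, or let them be reshuffled with $t=1$ or $t=m$. Then, for every $x^0$, Algorithm 3 converges almost surely to a point of $\Omega$.*

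**Proof.** There are constants $c_j>0$ such that $E[1/s_j\mid S_p]=c_j$ whenever $S_p$ touches $j$. For independent strings this holds because the number of other strings touching $j$ has a binomial law that does not depend on $p$ or $S_p$. In the other two cases $s_j$ is not random.

Put $\|x\|_*^2=\sum_jx_j^2/c_j$. Take expectations in (4), conditioning the $p$-th term on $S_p$. Dividing by $c_j$, summing over $j$ and using (2), we obtain

$$E\|x^+-w\|_*^2\le\|x-w\|_*^2-\nu\sum_pE\,\Delta_{S_p}(x).$$

Thus $\|x^k-w\|_*^2$ is a nonnegative supermartingale. Almost surely it converges for all $w$ in a countable dense subset of $\Omega$, and hence for all $w\in\Omega$. The same inequality shows that $\sum_k\Delta_\sigma(x^k)<\infty$ almost surely, for each string $\sigma$ of positive probability.

Let $\bar x$ be the limit of a subsequence of the bounded sequence $\{x^k\}$. Given $i$, choose such a $\sigma$ containing $i$. Along the subsequence, all intermediate points in the computation of $M_\sigma(x^k)$ tend to $\bar x$, and all steps tend to zero. Closedness gives $T_i(\bar x)=\bar x$. So $\bar x\in\Omega$, and the convergent sequence $\|x^k-\bar x\|_*$ has limit zero. ■

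**Remark 8** For reshuffled strings, $s_j\le d_j:=\min\{t,|J_j|\}$. If $s_j$ is replaced by $d_j$ in (3), then (4) holds with $d_j$ as well, and the preceding proof gives convergence for every $t$. A fixed bound on the counts plays the same role in block-iterative DROP [4]. The divergence found below is thus caused by using the actual counts.

### 3.3 Reshuffled strings of firmly nonexpansive operators

In this subsection $t\ge2$, and the strings are reshuffled with common length $L=m/t$. Write $\sigma=S_1=(i_1,\dots,i_L)$ and

$$k_j:=|J_j\cap\sigma|,\qquad e_j:=|J_j\setminus\sigma|,\qquad \|x\|_d^2:=\sum_jd_jx_j^2 .$$

The proof of Theorem 7 fails because a string that holds most of $J_j$ receives an unusually large weight in component $j$. We first bound that weight.

**Lemma 9** *If $\sigma$ touches $j$, then*

$$d_j\,E[1/s_j\mid\sigma]\le4\Big(1+\frac{k_j}{e_j+1}\Big).$$

**Proof.** Let $h=\min\{e_j,t-1\}$ and $N=\lceil h/2\rceil$. Reveal, one at a time, the positions of $N$ elements of $J_j\setminus\sigma$. Before each is revealed, fewer than half of the other $t-1$ strings have been hit, so it falls into a new string with conditional probability at least $1/2$. Thus $s_j-1$ stochastically dominates a binomial variable $B$ with parameters $N$ and $1/2$. Therefore

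$$E[1/s_j\mid\sigma]\le E\frac1{1+B}\le\frac2{N+1}\le\frac4{\min\{t,e_j+1\}} .$$

The claim follows from $d_j=\min\{t,k_j+e_j\}$. ■

Next we show that nonexpansive operators cannot, on average, move much into the heavily weighted components. We do so by deleting one operator at a time, in the spirit of the Efron–Stein inequality [12].

**Theorem 10** *Let all $T_i$ be firmly nonexpansive, and let the $t\ge 2$ strings be reshuffled with equal lengths. Put $K=1+\sqrt{48+8/\nu}$. Then, for every $w\in\Omega$,*

$$E\|x^k-w\|_d^2\le K^{2k}\|x^0-w\|_d^2, \tag{5}$$

*and the growth factor is almost surely at most $K$. For $\lambda=1$ we have $K<9$.*

**Proof.** Translate so that $w=0$, and fix $x$. For a string $\tau$, let $u(\tau)=M_\tau(x)-x$, and let $V(\tau)$ be the sum of $x_j^2$ over the components touched by $\tau$. The untouched components cancel in (2), so

$$\|u(\tau)\|^2\le4V(\tau),\qquad\Delta_\tau(x)\le V(\tau)/\nu. \tag{6}$$

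The string $\sigma$ touches $j$ with probability at most $d_j/t$. Hence

$$E\,V(\sigma)\le\|x\|_d^2/t. \tag{7}$$

By convexity, $(x_j^+-x_j)^2\le s_j^{-1}\sum_pu_j(S_p)^2$. The symmetry between the strings and Lemma 9 give

$$E\|x^+-x\|_d^2\le4t\left(E\|u(\sigma)\|^2+\Phi\right),\qquad\Phi:=E\sum_j\frac{k_j\,u_j(\sigma)^2}{e_j+1}. \tag{8}$$

Let $\sigma^\ell$ be $\sigma$ with its $\ell$-th entry deleted. The operators following that entry are nonexpansive, so $\|u(\sigma)-u(\sigma^\ell)\|$ is at most the length of the $\ell$-th step. Consequently,

$$\sum_{\ell=1}^L\|u(\sigma)-u(\sigma^\ell)\|^2\le\Delta_\sigma(x).$$

The number $k_j$ counts the positions $\ell$ with $i_\ell\in J_j$, and for each of them $e_j+1=|J_j\setminus\sigma^\ell|$. Using $a^2\le2(a-b)^2+2b^2$, we get

$$\Phi\le2E\Delta_\sigma(x)+2\sum_{\ell=1}^LE\sum_{j:\ i_\ell\in J_j}\frac{u_j(\sigma^\ell)^2}{|J_j\setminus\sigma^\ell|}.$$

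Given $\sigma^\ell$, the event $i_\ell\in J_j$ has probability $|J_j\setminus\sigma^\ell|/(m-L+1)$, which cancels the denominator. Since $L\le m-L+1$ and $V(\sigma^\ell)\le V(\sigma)$, it follows from (6) that

$$\Phi\le2E\Delta_\sigma(x)+\frac2{m-L+1}\sum_{\ell=1}^LE\|u(\sigma^\ell)\|^2\le(2/\nu+8)\,E\,V(\sigma).$$

Together with (6)–(8), this yields $E\|x^+-x\|_d^2\le(48+8/\nu)\|x\|_d^2$. Minkowski's inequality gives $E\|x^+\|_d^2\le K^2\|x\|_d^2$, and (5) follows by iteration.

For each $K'>K$, (5) and Markov's inequality show that the probabilities of the events $\|x^k\|>(K')^k$ are summable. The Borel–Cantelli lemma completes the proof. ■

## 4 Lower bounds: The convex feasibility problem

### 4.1 Subgradient projections

A subgradient projector can be discontinuous, so small changes made by earlier operators can decide where a large step goes. We use this to let a string record which operators it has met. The string then moves a fixed fraction of the norm into a variable that only those operators touch. That variable is not averaged, and a fixed proportion of the $t$ strings do this at the same time.

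Let $\lambda=1$. All statements in this subsection are for sufficiently large $t$. Put

$$r=\lceil t^{3/2}\rceil,\qquad L=3r,\qquad m=tL,\qquad\gamma=\frac t{1000\,r},\qquad\eta=\frac1{2L}.$$

The strings are reshuffled with common length $L$. Designate $t$ of the indices as *collectors*. The remaining indices are *carriers*, and they form a set $D$.

Write $x=(y,z)$. There is one variable $y_a$ for each $a\in D$. There is one variable $z_{F,i,\kappa}$ for each $r$-element set $F\subset D$, each collector $i$, and each $\kappa\in\{1,\dots,t^8\}$. Let $y_F$ denote the restriction of $y$ to $F$. For carriers $a$ and collectors $i$, define

$$f_a(x)=\Big(\gamma\sum_{F\ni a}\sum_{i,\kappa}z_{F,i,\kappa}^2+\eta\sum_{b\ne a}y_b^2\Big)^{1/2}-y_a, \tag{9}$$

$$f_i(x)=\max_{F,\kappa}\left\{\Big(\tfrac12\|y\|^2+\tfrac12\|y_F\|^2\Big)^{1/2}-z_{F,i,\kappa}\right\}. \tag{10}$$

These functions are convex and vanish at the origin, so $0\in\Omega$. The operators are their subgradient projectors, where in (10) we use a subgradient of a maximizing piece.

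Every carrier touches every $y_b$, and every string contains a carrier. Thus $s_j=t$ for all the $y$-variables. The variable $z_{F,i,\kappa}$ is a void of every operator outside $F\cup\{i\}$. Consequently the proportion of non-void pairs $(i,j)$ is at most $(r+1)/m+m/n\le1/t$.

Each piece in (9) and (10) has the form

$$N(x)-x_*,\qquad N(x)^2=\sum_{j\ne*}\omega_jx_j^2,\qquad 0\le\omega_j\le1 .$$

We call the variable $x_*$ its *target*.

**Lemma 11** *A step from a point $x\ge0$ has the following effects.*

*(i) The target does not decrease, and its new value is at least $N/2$.*

*(ii) Every other variable $x_j$ is multiplied by a number in $[1-\omega_j,1]$.*

*(iii) If $N>0$ and $x_*\le N/2$, that number is at most $1-\omega_j/4$.*

*In particular, Algorithm 3 preserves the nonnegative orthant.*

**Proof.** Let $f=N-x_*$. If $f\le0$, nothing moves and the claims hold. Otherwise $0<f\le N$, and the gradient of the piece has squared norm $1+\sum_j\omega_j^2x_j^2/N^2\in[1,2]$. So the step adds some $h\in[f/2,f]$ to $x_*$ and multiplies $x_j$ by $1-\omega_jh/N$. All three claims follow. ■

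For a current iterate $x\ge0$ with $z\ne0$, put

$$Z=\|z\|,\qquad Y=\max\{\|y\|,\sqrt t\,\|y\|_\infty\},\qquad Q=\max\{1,t^{1/3}Y/Z\}.$$

The quantity $Q$ measures how much is left in $y$ from earlier iterations.

Call a string *proper* if its first $2r$ entries are carriers and it contains a collector. Call an $r$-element set $F$ *evenly split* if every string contains at most $2r/t$ of its members, and at least $r/(6t)$ of them in its first $r$ positions. Call an iteration *regular* if

(a) at least $t/9$ strings are proper, and

(b) the restriction of $z$ to the variables with evenly split $F$ has norm at least $0.999Z$.

**Lemma 12** *For every $x\ge0$ with $z\neq0$, the iteration is regular with probability at least $1-\exp(-t^{1/3})$.*

**Proof.** A given set of $h$ positions contains no collector with probability $\prod_{l=0}^{t-1}(1-h/(m-l))$. Taking $h=2r$ and $h=3r$, we see that the probability that a given string is proper tends to $e^{-2/3}-e^{-1}>0.14$.

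Moving one collector changes the number of proper strings by at most 2. Reveal the positions of the $t$ collectors one by one, and couple two choices of the next position by a transposition. The resulting Doob martingale has increments bounded by 2. By the Azuma–Hoeffding inequality, (a) fails with probability at most $\exp(-(0.02t)^2/(8t))$.

A hypergeometric variable with mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$, and falls below $\mu/2$ with probability at most $e^{-\mu/8}$; see [14, Theorems 1 and 4]. The means here are $r/t$ and $r/(3t)$. So a given $F$ fails to be evenly split with probability at most $2te^{-\sqrt t/24}$. Apply Markov's inequality to the sum of the $z_{F,i,\kappa}^2$ over such $F$. It shows that (b) fails with probability $O(te^{-\sqrt t/24})$. ■

By (2), every intermediate point of a string has norm at most $\|x\|$. At any such point, for every $F$ and $i$, we therefore have

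$$\min_\kappa z_{F,i,\kappa}\le\zeta:=\|x\|/t^4. \tag{11}$$

In particular, the target selected by a collector has value at most $\zeta$ before the step.

**Lemma 13** *In every iteration, $Z^+\ge e^{-t}Z$ and $Q^+\le e^{2t}Q$. In a regular iteration, $Q^+\le\max\{1,0.99\,Q\}$.*

**Proof.** Only the carriers in $F$ can decrease $z_{F,i,\kappa}$, and each multiplies it by at least $1-\gamma$. Hence $Z^+\ge(1-\gamma)^rZ\ge e^{-t}Z$. If $F$ is evenly split, the variable keeps at least the fraction $1-2\gamma r/t=0.998$ of its initial value throughout every string. So $Z^+\ge0.997Z$ in a regular iteration.

If $a\notin S_p$, then $y_a$ never increases along $S_p$. Suppose in addition that $S_p$ is proper, and consider its first collector. If $N\ge2\zeta$ at that step, then (11) and Lemma 11(iii) show that $y_a$ is multiplied by at most $7/8$. Otherwise all $y$-variables are at most $\sqrt2N<3\zeta$ at that moment. In both cases $\bar y^p_a\le\frac78y_a+3\zeta$.

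Let $\pi$ be the proportion of proper strings, and let $g_a$ be the final value of $y_a$ in the string containing $a$. Averaging over the $t$ strings gives

$$0\le y_a^+\le(1-\pi/8)\,y_a+3\zeta+g_a/t .$$

We have $\|g\|\le\sqrt t\,\|x\|$, $\|g\|_\infty\le\|x\|$, $3\zeta\sqrt m\le\|x\|/\sqrt t$ and $\|x\|\le Y+Z$. Therefore

$$Y^+\le(1-\pi/8)Y+2(Y+Z)/\sqrt t,$$

and so

$$t^{1/3}Y^+/Z\le\left(1-\pi/8+4t^{-1/6}\right)Q.$$

Both bounds on $Q^+$ now follow from the bounds on $Z^+$. In the regular case we use $\pi\ge1/9$ and $(71/72)/0.997<0.99$. ■

**Lemma 14** *In a regular iteration with $Q=1$, we have $Z^+\ge\sqrt t\,Z/3000$.*

**Proof.** Here $\|x\|\le2Z$ and $\|y\|_\infty\le t^{-5/6}Z$. Consider a proper string. Let $F_0$ be the set of its first $r$ entries, $F_1$ the set of its next $r$ entries, and $i$ its first collector. Let $(y',z')$ be the point at which $i$ acts.

Write $N_a$ for the value of the square root in (9) when the carrier $a$ acts. If $a$ precedes $i$, then by Lemma 11 the variable $y_a$ remains at least $(1-\eta)^LN_a/2\ge N_a/4$ until $i$ acts.

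Each variable with evenly split $F$ enters $N_a$ for at least $r/(6t)$ carriers $a\in F_0$, each time with at least $0.998$ of its initial value. Hence

$$\sum_{a\in F_0}N_a^2\ge\gamma\,\frac r{6t}\,(0.997Z)^2\ge(Z/80)^2 .$$

So the variables indexed by $F_0$ have norm at least $Z/320$ from the end of step $r$ until $i$ acts. It follows that $N_a\ge\sqrt\eta\,Z/320$ for $a\in F_1$, and thus

$$y'_a\ge\mu:=\sqrt\eta\,Z/1280\qquad\text{for all }a\in F_1.$$

The number $\mu$ is of order $t^{-3/4}Z$. On the other hand, a carrier $b$ that does not precede $i$ in this string satisfies

$$y'_b\le y_b\le t^{-5/6}Z\le\mu/2 .$$

Let $(F,\kappa)$ be the maximizer selected by $i$. We claim that all members of $F$ precede $i$ in this string. Suppose that some $b\in F$ does not. Since $|F|=|F_1|$, there is an $a\in F_1\setminus F$. Replacing $b$ by $a$ increases $N^2$ by at least $3\mu^2/8$. Both values of $N$ are at most $\|x\|\le2Z$, so $N$ increases by at least $3\mu^2/(32Z)$. This is of order $t^{-3/2}Z$, and so exceeds $\zeta$. By (11), the new set has a target of value at most $\zeta$, while the old target is nonnegative. This contradicts maximality and proves the claim.

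After the step, $z_{F,i,\kappa}\ge N/2\ge\|y'\|/\sqrt8\ge Z/1000$. All operators that touch this variable belong to the present string and have now acted. The variable therefore does not change again, and its count in (3) is $s_j=1$.

Different proper strings have different first collectors, so they produce different variables. There are at least $t/9$ of them, which gives $Z^+\ge\sqrt{t/9}\,Z/1000$. ■

We can now prove the main lower bound.

**Theorem 15** *For every sufficiently large $t$ there is a consistent finite system of convex inequalities with the following properties. At most a fraction $1/t$ of the pairs $(i,j)$ are non-void for its subgradient projectors. With these projectors, $\lambda=1$, and $t$ reshuffled strings of equal length, Algorithm 3 satisfies*

$$\liminf_{k\to\infty}\|x^k\|^{1/k}\ge\frac{\sqrt t}{4000}\qquad\text{almost surely,}$$

*for every starting point with positive components.*

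**Proof.** Take the system (9), (10). Let $B_k$ be the number of irregular iterations among the first $k$. Lemma 12 and the strong law for bounded martingale differences give $\limsup B_k/k\le\exp(-t^{1/3})$ almost surely.

Consider the nonnegative integer $\lceil100\log Q\rceil$. By Lemma 13, it increases by at most $200t$ in an irregular iteration. In a regular iteration it stays at zero if $Q=1$, and decreases by at least one if $Q>1$. Hence at most $200tB_k+O(1)$ of the first $k$ iterations are regular with $Q>1$.

Thus Lemma 14 applies to all iterations outside a set of upper density at most $\varepsilon_t:=(200t+1)\exp(-t^{1/3})$. In each exceptional iteration, $Z$ is multiplied by at least $e^{-t}$. Therefore, almost surely,

$$\liminf_{k\to\infty}\frac1k\log\|z^k\|\ge(1-\varepsilon_t)\log\frac{\sqrt t}{3000}-t\varepsilon_t\ge\log\frac{\sqrt t}{4000}.$$

The last inequality holds for large $t$ because $t\varepsilon_t\to0$. ■

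### 4.2 Linear equations

It remains to show that Theorem 10 cannot be improved to a convergence theorem. We perturb a singular system, and use the following lemma to turn a first-order drift along its kernel into almost sure divergence.

**Lemma 16** *Let $M_\omega(\delta)=I-C_\omega(\delta)A(\delta)$ be $3\times3$ matrices, where $A$ and $C_\omega$ are smooth in $\delta$ and $\omega$ is a random element of a finite set. Assume that:*

*(i) $\det A(\delta)$ has a simple zero at $\delta=0$, and $v$ spans the kernel of $A(0)$;*

*(ii) for some seminorm $|\cdot|$ with kernel $\operatorname{span}\{v\}$ and some $\rho\in(0,1)$, we have $|M_\omega(0)x|\le\rho|x|$ for all $x$ and $\omega$;*

*(iii) $C:=E\,C_\omega(0)$ is nonsingular.*

*Then there are arbitrarily small $\delta\ne0$ for which the products $\Pi_k$ of $k$ independent copies of $M_\omega(\delta)$ satisfy $\liminf_k\|\Pi_kx\|^{1/k}>1$ almost surely, for Lebesgue almost every $x$.*

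**Proof.** Let $g$ span the left kernel of $A(0)$, and put $u^T=g^TC^{-1}$. With $\bar M=E\,M_\omega(0)$ we have $u^T\bar M=u^T$. If $\langle u,v\rangle=0$, then $|\langle u,x\rangle|$ is bounded by a multiple of $|x|$. By (ii) this would give $\langle u,x\rangle=\langle u,\bar M^kx\rangle\to0$ for every $x$, which is impossible. We may therefore scale $g$ so that $\langle u,v\rangle=1$. By (i) and Jacobi's formula, $\alpha:=g^TA'(0)v\ne0$.

Choose $c>0$ such that $|M_\omega(\delta)x-M_\omega(0)x|\le c|\delta|$ for all $\omega$, all $\|x\|\le2\|v\|$ and all small $\delta$. Put $\Gamma=2c/(1-\rho)$ and define the cone

$$\mathcal K=\{x\mid\langle u,x\rangle>0,\ |x|\le\Gamma|\delta|\langle u,x\rangle\}.$$

Let $x\in\mathcal K$ with $\langle u,x\rangle=1$. Since $|\cdot|$ is a norm on $u^\perp$, we have $x=v+O(\delta)$, and hence $A(\delta)x=O(\delta)$. For small $\delta$, uniformly in $x$ and $\omega$,

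$$\langle u,M_\omega(\delta)x\rangle=1+O(\delta),\qquad|M_\omega(\delta)x|\le\tfrac12(1+\rho)\Gamma|\delta| .$$

So $\mathcal K$ is invariant. Moreover,

$$E\langle u,M_\omega(\delta)x\rangle=1-g^TA(\delta)x+O(\delta^2)=1-\alpha\delta+O(\delta^2).$$

Take $\delta$ small with $\alpha\delta<0$. The increments of $\log\langle u,\Pi_kv\rangle$ are then bounded and have conditional means at least $|\alpha\delta|/2$. The strong law for martingale differences gives $\liminf_k k^{-1}\log\|\Pi_k\|\ge|\alpha\delta|/2$ almost surely.

Finally, the points $x$ of the unit ball with $\|\Pi_kx\|\le\|\Pi_k\|/k^2$ lie in a slab of width $2/k^2$. The Borel–Cantelli lemma and Fubini's theorem finish the proof. ■

Let $1<t<m$, and fix the string lengths and $\lambda\in(0,2)$. For small $\varepsilon>0$ and small $\delta$, consider the orthogonal projections onto the hyperplanes

$$4x_2-3x_3=0,\qquad-4x_1+\varepsilon x_3=0,\qquad3x_1-(1+\delta)\varepsilon x_2=0, \tag{12}$$

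together with $x_i=0$ for $4\le i\le m$. The latter equations do not affect the first three variables, so we work in $R^3$. Let $A$ have as rows the coefficient vectors $a_1,a_2,a_3$ of (12), scaled to unit length. Let $\omega$ record how these three equations are grouped into strings and ordered within them.

The step made by equation $i$ is $-\xi_ia_i$, where

$$\xi_i=\lambda\Big(\langle a_i,x\rangle-\sum_{h\text{ before }i\text{ in its string}}\langle a_i,a_h\rangle\,\xi_h\Big). \tag{13}$$

Write the solution of (13) as $\xi=G_\omega Ax$, and put $W_\omega=\operatorname{diag}(1/s_1,1/s_2,1/s_3)$. One iteration is then

$$M_\omega=I-C_\omega A,\qquad C_\omega=W_\omega A^TG_\omega .$$

**Lemma 17** *For all sufficiently small $\varepsilon>0$, these matrices satisfy the hypotheses of Lemma 16.*

**Proof.** The determinant of (12) is $-12\varepsilon\delta$, which gives (i) with $v=(\varepsilon,3,4)$. From now on let $\delta=0$, so that

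$$a_1=\tfrac15(0,4,-3),\qquad a_2=(-1,0,\tfrac\varepsilon4)+O(\varepsilon^2),\qquad a_3=(1,-\tfrac\varepsilon3,0)+O(\varepsilon^2).$$

The matrices $W_\omega$ do not depend on $\varepsilon>0$. Keeping them fixed, we extend all formulas smoothly to $\varepsilon=0$.

*Hypothesis (ii).* Since $M_\omega v=v$, the matrix $M_\omega$ acts on the pair $(\langle a_1,x\rangle,\langle a_3,x\rangle)$ by a $2\times2$ matrix that is continuous in $\varepsilon$. At $\varepsilon=0$ this matrix is diagonal. Its first entry is $1-\lambda a_1^TW_\omega a_1\in[1-\lambda,1-\lambda/2]$. Its second entry is $(1-\lambda)^2$ if equations 2 and 3 share a string, and $1-\lambda$ otherwise. All these numbers have modulus less than one. So (ii) holds for small $\varepsilon$, with $|x|=\max\{|\langle a_1,x\rangle|,|\langle a_3,x\rangle|\}$.

*Hypothesis (iii).* At $\varepsilon=0$, the row vector $a_1^TC$ is a positive multiple of $(1,0,0)$. At the same point, the first row of $C_\omega$ is $\frac\lambda2(0,-1,1)$ if equations 2 and 3 lie in different strings. If they share a string, its average over their two orders is $(\lambda-\lambda^2/2)(0,-1,1)$. Thus the first row of $C$ is a positive multiple of $(0,-1,1)$.

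We compute $v^TC$ for $\varepsilon>0$. If the three equations are all together or all apart, then $W_\omega$ is a multiple of $I$, and $v^TC_\omega=0$ because $Av=0$. Otherwise exactly two equations $h,i$ share a string. Each of the three pairs does so with the same probability $\beta$, and $\beta>0$ because $1<t<m$.

Let $x_j$ be the variable common to equations $h$ and $i$, and let $b_j$ be the $j$-th column of $A$. The weight of $x_j$ is 1 and the other two weights are $1/2$. Using $Av=0$ again, we get $v^TC_\omega=\frac12v_jb_j^TG_\omega$. By (13), the average of $b_j^TG_\omega$ over the two orders is $\lambda b_j^T-\frac{\lambda^2}2\hat b_j^T$, where $\hat b_j$ has the entry $A_{hj}A_{ij}^2$ in position $h$, the entry $A_{ij}A_{hj}^2$ in position $i$, and zero in the remaining position. Up to $O(\varepsilon^2)$,

$$\hat b_1=(0,-1,1),\qquad\hat b_2=(0,0,-\tfrac{16}{75}\varepsilon),\qquad\hat b_3=(0,\tfrac9{100}\varepsilon,0).$$

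Since $\sum_jv_jb_j=Av=0$, we conclude that

$$v^TC=-\frac{\beta\lambda^2}4\sum_jv_j\hat b_j^T=\frac{\beta\lambda^2\varepsilon}{100}\,(0,16,-9)+O(\varepsilon^2).$$

The row space of $C$ therefore contains three vectors that tend, as $\varepsilon\to0$, to $(1,0,0)$, $(0,-1,1)$ and $(0,16,-9)$. These limits are linearly independent, so $C$ is nonsingular for small $\varepsilon>0$. ■

**Theorem 18** *Fix $\lambda\in(0,2)$ and $t$ positive string lengths with sum $m$. Algorithm 3 with reshuffled strings converges almost surely, for every starting point and every family of $m$ operators satisfying the assumptions of Section 2, if and only if $t=1$ or $t=m$.*

*If $1<t<m$, there is a nonsingular $m\times m$ linear system, with at most two nonzero entries in each row and column, on which the algorithm with orthogonal projections satisfies $\liminf_k\|x^k\|^{1/k}>1$ almost surely, for Lebesgue almost every $x^0$. The system may depend on $\lambda$ and on the string lengths.*

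**Proof.** The cases $t=1$ and $t=m$ are contained in Theorem 7. For $1<t<m$, take (12) together with the equations $x_i=0$, $4\le i\le m$. Choose $\varepsilon$ by Lemma 17 and then $\delta$ by Lemma 16. The system is nonsingular because $\varepsilon\delta\ne0$, and its first three variables diverge as claimed. ■
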